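# *Cancel-n-Compare*: A Short Proof and the Exact Range of the Convergence Theorem for Kernel Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the kernel estimator of the expected calibration error (ECE) introduced by Zhang, Kailkhura and Han (2020). Their main theorem concerns $L$ classes, $\beta$-Hölder smoothness and bandwidth $h\asymp n^{-1/(\beta+L)}$. It asserts (a) asymptotic unbiasedness, (b) consistency, and (c) a bias of order $n^{-\beta/(\beta+L)}$. We give a two-step proof that uses only the triangle and Cauchy–Schwarz inequalities and assumes nothing about the distribution of the predictions. It yields (a) and (b) for every $\beta$, and (c) for $\beta\le1$. Assertion (c) cannot be proved for $\beta>1$, because a perfectly calibrated classifier violates it. For the remaining range allowed by a non-negative kernel, $1<\beta\le2$, we determine exactly which distributions satisfy (c).

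## 1. Introduction

A probabilistic classifier is calibrated when its reported probabilities agree with the frequencies of the labels. The usual measure of disagreement, the ECE, involves a conditional expectation and must be estimated from data. Zhang et al. (2020) proposed a plug-in estimator based on kernel density estimation (KDE), and their Theorem 4.1 states its statistical properties.

Their argument bounds the ECE error by the errors of two function estimates: the density of the predictions and the calibration function. It then calls on a bias lemma for mirror-image KDE, convergence results for conditional density functionals (Singh & Póczos, 2014), sample splitting, and McDiarmid's inequality.

We know of no other proof of that theorem, but several related estimators have been analyzed. Popordanoska et al. (2022) derive the consistency of a Dirichlet-kernel estimator from that of the underlying density estimate. For binary labels, Błasiok & Nakkiran (2023) and Chidambaram et al. (2024) study kernel-smoothed versions of the ECE. Futami & Fujisawa (2024) obtain the rate $n^{-1/3}$ for binary histogram estimators under a Lipschitz condition, using an exponential-moment bound.

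Our proof reuses known ideas. Cancelling the density estimate against the regression denominator appears in Błasiok & Nakkiran (2023) and, for bins, in Futami & Fujisawa (2024); these are the closest earlier works. The former also views a mirror kernel as reflected noise. Separating label noise from a local average is standard in regression (Györfi et al., 2002), as is bounding an $L^1$ error by Cauchy–Schwarz (Devroye & Györfi, 1985). The dimension $L-1$ of the simplex also governs the testing rates of Lee et al. (2022).

Our contributions are these:

1. We prove the theorem by comparing the estimator directly with a sample mean. Neither the density nor the calibration function has to be estimated well (Sec. 3).
2. We show that the stated rate is false for every $\beta>1$, and that our bound gives the correct worst-case order (Sec. 4.1).
3. For $1<\beta\le2$, we prove that the stated rate holds if and only if a margin condition does (Sec. 4.2).

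## 2. Definitions and Assumptions

Let $L\ge2$ and let $\Delta=\{x\in[0,1]^L:\sum_lx_l=1\}$. The prediction is $Z\in\Delta$ and the one-hot label is $Y$. Write $\pi(Z)=\mathbb E[Y\mid Z]$ for the calibration function, and put

$$r(x)=x-\pi(x),\qquad \mathrm{ECE}=\mathbb E\|r(Z)\|_1 .$$

When $Z$ has a density with respect to $(L-1)$-dimensional volume on $\Delta$, we call it $p$. The data are $n$ independent copies $(Z^{(i)},Y^{(i)})$ of $(Z,Y)$.

### 2.1. The Kernel Estimator

Let $K$ be a bounded probability density vanishing outside $[-1,1]$. Let $0<h\le1$ and $K_h(a)=h^{-1}K(a/h)$. Let $U\in\mathbb R^L$ have independent coordinates with density $K$.

The **plain kernel** $k(z,x)=\prod_lK_h(z_l-x_l)$ is the density of $x+hU$.

The **mirror kernel** is the density of the same vector after each coordinate has been reflected back into $[0,1]$. It vanishes outside $[0,1]^L$, and on that cube

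$$k(z,x)=\prod_l\big[K_h(z_l-x_l)+K_h(-z_l-x_l)+K_h(2-z_l-x_l)\big].$$

Zhang et al. use the first in their main text and the second in their proof. Our results cover both. For $x\in\Delta$ and $\kappa=(3\sup K)^L$, both satisfy

$$\int k(z,x)\,dz=1,\qquad 0\le k\le\kappa h^{-L},\qquad k(z,x)=0\ \text{ if }\|z-x\|_\infty>h. \tag{1}$$

With $k_i(z)=k(z,Z^{(i)})$, the estimator is

$$\tilde p=\frac1n\sum_ik_i,\qquad \tilde\pi=\frac{\sum_ik_iY^{(i)}}{\sum_ik_i},\qquad \widetilde{\mathrm{ECE}}=\int\|z-\tilde\pi(z)\|_1\,\tilde p(z)\,dz .$$

The integrand is zero where $\tilde p=0$. The original display for $\tilde p$ repeats the factor $h^{-L}$ already contained in the kernels; we omit the duplicate so that $\tilde p$ is a density. Cancelling the denominator gives

$$\widetilde{\mathrm{ECE}}=\int\Big\|\frac1n\sum_ik_i(z)\,(z-Y^{(i)})\Big\|_1dz. \tag{2}$$

### 2.2. The Claim and Its Hypotheses

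Theorem 4.1 of Zhang et al. assumes that $p$ and $\pi$ are bounded and $\beta$-Hölder, and that $h\asymp n^{-1/(\beta+L)}$. It asserts asymptotic unbiasedness, consistency, and

$$\big|\mathbb E\,\widetilde{\mathrm{ECE}}-\mathrm{ECE}\big|=O\big(n^{-\beta/(\beta+L)}\big). \tag{3}$$

**Smoothness.** A function is $\beta$-Hölder if its derivatives up to order $j=\lceil\beta\rceil-1$ are bounded and those of order $j$ are Hölder continuous with exponent $\beta-j$. Since $\Delta$ is convex, a $\beta$-Hölder $\pi$ satisfies, for some $N$,

$$\|\pi(x)-\pi(x')\|_1\le N\|x-x'\|_\infty^{\alpha},\qquad \alpha=\min(\beta,1). \tag{4}$$

**Boundedness.** Their supplement assumes $\sup\tilde p<\infty$, which forces $K$ to be bounded. Our condition on $K$ therefore adds nothing.

**Admissible values of $\beta$.** Their supplement treats $\beta$ as an integer, takes $K\ge0$, and requires $\int u^jK(u)\,du=1$ for $1\le j\le\beta-1$. No density on $[-1,1]$ has mean $1$. Read literally, the hypotheses thus allow only $\beta=1$, and Theorem 3.1 below contains the whole theorem.

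The intended condition is evidently that the moments of order $1\le j<\beta$ vanish, as in Singh & Póczos (2014). Since $\int u^2K>0$, this allows $0<\beta\le2$. Sections 3 and 4 settle that entire range.

## 3. Bounding the Estimation Error

If $\pi$ were known, we would estimate the ECE by the sample mean of $\|r(Z^{(i)})\|_1$. The kernel estimator differs from this mean in two ways: it uses noisy labels, and it moves each prediction by at most $h$. Bounding these two effects is the whole proof.

**Theorem 3.1 (Error bound).** *Assume Eq. (4), and let $Z$ have any distribution on $\Delta$. For all $n\ge1$ and $0<h\le1$,*

$$\mathbb E\big|\widetilde{\mathrm{ECE}}-\mathrm{ECE}\big|\le\frac{L\sqrt{3^L\kappa}}{\sqrt{nh^{L-1}}}+Lh+N(2h)^\alpha+\frac1{\sqrt n}. \tag{5}$$

*For $h\asymp n^{-1/(\beta+L)}$, the right side is $O(n^{-\min(\beta,1)/(\beta+L)})$. Hence the estimator is asymptotically unbiased and consistent for every $\beta>0$, and Eq. (3) holds for $0<\beta\le1$.*

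*Proof.* See Appendix A. ∎

The bound is on the mean absolute error, so consistency needs no separate argument. The exponent $L-1$ appears because $\tilde p$ is supported in a layer of thickness $O(h)$ around the simplex.

**Remark.** The original supplement also states exponential concentration, using two independent samples. One sample suffices. By Eq. (2), replacing one observation changes the estimator by at most $b=2(2+Lh)/n$. McDiarmid's (1989) inequality says that a function of $n$ independent variables with this property deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/(nb^2))$. Theorem 3.1 does not use this fact.

## 4. Going Beyond Lipschitz Smoothness

We first show (in Sec. 4.1) that the restriction to $\beta\le1$ in Theorem 3.1 is necessary. We then identify (in Sec. 4.2) what must be assumed to lift it.

### 4.1. A Perfectly Calibrated Counterexample

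Let $Z$ be uniform on $\Delta$ and let $\pi(x)=x$. Then $p$ and $\pi$ are bounded and $\beta$-Hölder for every $\beta$, and $\mathrm{ECE}=0$.

**Proposition 4.1 (Failure of the rate).** *For this distribution the following hold.*

*(i) If $h\le1/(2L)$, then $\mathbb E\,\widetilde{\mathrm{ECE}}\ge ch$, where $c>0$ depends only on $K$ and $L$.*

*(ii) In Eq. (2), replace $dz$ by any $\sigma$-finite measure $\nu$, and $k$ by any measurable real function that vanishes for $\|z-x\|_\infty>h$. Suppose that $\int|k(z,x)|\,\nu(dz)\ge1$ whenever $x\in\Delta$ and $\min_lx_l\ge1/(2L)$. Then the resulting estimator has mean at least $c_L(1+nh^{L-1})^{-1/2}$, where $c_L>0$ depends only on $L$.*

*Proof.* See Appendix B. ∎

At the prescribed bandwidth, Eq. (3) asks for a bias of $O(h^\beta)$. Part (i) refutes this for every $\beta>1$ and matches the upper bound of Theorem 3.1. Part (ii) gives a bias of order at least $h^{(\beta+1)/2}$, which is still too large. So the claim is not restored by normalizing and integrating on the simplex itself, or by using a signed higher-order kernel in Eq. (2).

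The gap in the original argument is a bound of order $h^\beta+h^{2\beta}+(nh^L)^{-1}$ on integrated *absolute* errors. Singh & Póczos (2014, Sec. 4) derive this expression for the *bias* of a functional with a twice differentiable integrand. Its last term is a variance, whereas an absolute error involves the square root of a variance.

### 4.2. A Necessary and Sufficient Condition

The absolute value fails to be smooth only at zero. What matters is therefore how often a coordinate of the residual is near zero. We measure this by

$$m(t)=\sum_{l=1}^L\mathbb P\big(|r_l(Z)|\le t\big),$$

in analogy with the margin condition of Mammen & Tsybakov (1999).

**Theorem 4.2 (Exact range of the rate).** *Let $1<\beta\le2$, let $p$ and $\pi$ be $\beta$-Hölder, and let $\int uK(u)\,du=0$. There are constants $c,C>0$, independent of $n$ and $h$, such that*

$$c\,h\,m(ch)-Ch^\beta\ \le\ \mathbb E\,\widetilde{\mathrm{ECE}}-\mathrm{ECE}\ \le\ C\Big(h\,m(Ch)+h^2+\frac1{nh^L}\Big). \tag{6}$$

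*For $h\asymp n^{-1/(\beta+L)}$, Eq. (3) holds if and only if $m(t)=O(t^{\beta-1})$ as $t\downarrow0$.*

*Proof.* See Appendix C. ∎

For example, the condition holds if $Z$ is uniform and $\pi$ is constant. It fails whenever some class probability is exactly calibrated on a set of positive probability.

## 5. Conclusion

The convergence of the kernel ECE estimator follows from one variance computation and one pointwise comparison. This proves asymptotic unbiasedness and consistency at every smoothness level, and the published rate for $\beta\le1$. For $\beta>1$ the published rate is false in general. In the admissible range $1<\beta\le2$, it holds exactly under the margin condition of Theorem 4.2.

## A. Proof of Theorem 3.1: The Error Bound

Define the estimator with each label replaced by its conditional mean:

$$\bar\pi=\frac{\sum_ik_i\,\pi(Z^{(i)})}{\sum_ik_i},\qquad \overline{\mathrm{ECE}}=\int\|z-\bar\pi(z)\|_1\,\tilde p(z)\,dz .$$

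**Step 1 (Cancel).** By the triangle inequality, $|\widetilde{\mathrm{ECE}}-\overline{\mathrm{ECE}}|\le\int\|\xi\|_1$, where

$$\xi=\tilde p\,(\tilde\pi-\bar\pi)=\frac1n\sum_ik_i\,\big(Y^{(i)}-\pi(Z^{(i)})\big).$$

The summands are independent and centered, and $\mathbb E[\|Y-\pi(Z)\|_2^2\mid Z]\le1$. So Eq. (1) gives

$$\mathbb E\int\|\xi\|_2^2\le\frac1n\,\mathbb E\int k_1^2\le\frac{\kappa}{nh^L}.$$

Every $k_i$ vanishes outside $S=\{z\in[-1,2]^L:|\sum_lz_l-1|\le Lh\}$. Integrating over the last coordinate first shows that $|S|\le3^{L-1}\cdot2Lh\le3^LLh$. By Cauchy–Schwarz,

$$\mathbb E\big|\widetilde{\mathrm{ECE}}-\overline{\mathrm{ECE}}\big|\le\Big(L\,|S|\,\frac{\kappa}{nh^L}\Big)^{1/2}\le\frac{L\sqrt{3^L\kappa}}{\sqrt{nh^{L-1}}}.$$

**Step 2 (Compare).** Suppose $k_i(z)>0$. Then $\|z-Z^{(i)}\|_1\le Lh$, and $\bar\pi(z)$ is an average of values $\pi(Z^{(j)})$ with $\|Z^{(j)}-Z^{(i)}\|_\infty\le2h$. By Eq. (4),

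$$\Big|\,\|z-\bar\pi(z)\|_1-\|r(Z^{(i)})\|_1\Big|\le Lh+N(2h)^\alpha .$$

Multiply by $k_i(z)/n$, integrate over $z$, and sum over $i$. Since $\int k_i=1$,

$$\Big|\,\overline{\mathrm{ECE}}-\frac1n\sum_i\|r(Z^{(i)})\|_1\Big|\le Lh+N(2h)^\alpha .$$

This sample mean has expectation $\mathrm{ECE}$. Its terms lie in $[0,2]$, so its standard deviation is at most $n^{-1/2}$. Together with Step 1, this proves Eq. (5).

Finally, for $h\asymp n^{-1/(\beta+L)}$ we have $n^{-1/2}\le(nh^{L-1})^{-1/2}\asymp h^{(\beta+1)/2}\le h^\alpha$. The mean absolute error is thus $O(h^\alpha)$. This bounds the bias and implies convergence in probability. ∎

## B. Proof of Proposition 4.1: Failure of the Rate

**Part (i).** Since $\tilde\pi(z)\in\Delta$, we have $\|z-\tilde\pi(z)\|_1\ge|\sum_lz_l-1|$. If $\min_lZ_l\ge h$, then every coordinate of $Z$ lies in $[h,1-h]$ and no reflection occurs. This event has probability $(1-Lh)^{L-1}\ge2^{1-L}$. Hence

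$$\mathbb E\,\widetilde{\mathrm{ECE}}\ge\mathbb E\int\Big|\sum_lz_l-1\Big|\,k(z,Z)\,dz\ge2^{1-L}\,h\,\mathbb E\Big|\sum_lU_l\Big| .$$

The last expectation is positive because $\sum_lU_l$ has a density.

**Part (ii).** We use Khintchine's inequality: for independent uniform signs $\varepsilon_i$ and real $a_i$, the sum $A=\sum_i\varepsilon_ia_i$ satisfies $\mathbb E|A|\ge(\sum_ia_i^2/3)^{1/2}$. It follows from $\mathbb EA^4\le3(\mathbb EA^2)^2$ and Hölder's inequality $(\mathbb EA^2)^3\le(\mathbb E|A|)^2\,\mathbb EA^4$.

Let $\mathbb E'$ denote expectation given all the predictions. Draw a second, conditionally independent set of labels $\hat Y^{(i)}$, and put $D_i=Y_1^{(i)}-\hat Y_1^{(i)}$. Given the predictions, the $D_i$ are independent and symmetric, with $\mathbb E'|D_i|=2Z_1^{(i)}(1-Z_1^{(i)})$.

Let $M_i=\#\{j:\|Z^{(j)}-Z^{(i)}\|_\infty\le2h\}$. If $k_i(z)\ne0$, then at most $M_i$ of the weights at $z$ are non-zero. The triangle, Khintchine and Cauchy–Schwarz inequalities give, in turn,

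$$2\,\mathbb E'\Big|\sum_ik_i\,(z_1-Y_1^{(i)})\Big|\ge\mathbb E'\Big|\sum_ik_iD_i\Big|\ge\mathbb E'\Big(\frac13\sum_ik_i^2D_i^2\Big)^{1/2}\ge\sum_i\frac{|k_i|\;\mathbb E'|D_i|}{\sqrt{3M_i}}.$$

The event $G=\{\min_lZ_l^{(1)}\ge1/(2L)\}$ has probability $2^{1-L}$, and on it $\mathbb E'|D_1|\ge1/(2L^2)$. Divide the last display by $2n$, integrate against $\nu$, and take expectations. The mean of the estimator is then at least

$$\frac{1}{4\sqrt3\,L^2}\,\mathbb E\big[\mathbf 1_G\,M_1^{-1/2}\big].$$

Uniformity gives $\mathbb E[M_1\mid Z^{(1)}]\le1+C_Lnh^{L-1}$. Jensen's inequality, conditionally on $Z^{(1)}$, completes the proof. ∎

## C. Proof of Theorem 4.2: The Exact Range of the Rate

Constants may depend on $L,K,p,\pi,\beta$ and may change between lines. By Eq. (2), it suffices to treat one coordinate $l$ and then sum. Put

$$g(z)=\frac1n\sum_ik_i(z)\,(z_l-Y_l^{(i)}),\qquad m_l(t)=\mathbb P(|r_l(Z)|\le t).$$

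Take $U$ independent of $Z$. Let $W=Z+hU$, reflected into the cube in the mirror case, and let $q(z)=\mathbb E\,k(z,Z)$ be its density. Define

$$R=W_l-\pi_l(Z),\qquad \rho(W)=\mathbb E[R\mid W].$$

Since $|z_l-Y_l|\le2$ on the set $S$ of Appendix A,

$$\mathbb Eg=q\rho,\qquad \operatorname{Var}g\le vq,\qquad\text{where } v=\frac{4\kappa}{nh^L}.$$

Moreover, $W_l-\rho(W)$ is an average of $\pi_l$ over points within $\ell_\infty$-distance $2h$ of $Z$. Therefore $|\rho(W)-r_l(Z)|\le Ch$ almost surely.

**Boundary.** As $p$ is bounded, the event $B=\{\min_jZ_j<6h\}$ has probability $O(h)$. Changing an integrand by $O(h)$ on a subset of $B$ thus changes its expectation by $O(h^2)$. Reflection occurs only within $B$.

**Upper bound.** We have

$$\mathbb E|g|\le\sqrt{q^2\rho^2+vq}\le q\max(|\rho|,h)+\frac v{2h},$$

where the second inequality is checked by squaring. Integrating over $S$, whose volume is $O(h)$, gives

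$$\mathbb E\int|g|\le\mathbb E|\rho(W)|+h\,m_l(Ch)+\frac C{nh^L}.$$

Since $U_l$ is centered and $|U_l|\le1$, the quantity $\mathbb E|a+hU_l|$ equals $|a|$ when $|a|>h$, and is always at most $|a|+h$. By Jensen's inequality and the boundary estimate,

$$\mathbb E|\rho(W)|\le\mathbb E|R|\le\mathbb E|r_l(Z)+hU_l|+Ch^2\le\mathbb E|r_l(Z)|+h\,m_l(h)+Ch^2 .$$

This proves the upper bound in Eq. (6).

**Lower bound.** Write $U=\bar U\mathbf 1+V$, where $\bar U=\frac1L\sum_jU_j$. Then $\sum_jV_j=0$ and $\|V\|_\infty\le2$. The coordinates of $U$ are exchangeable, so $\mathbb E[V\mid\bar U]=0$.

Let $w^*$ be the point of $\Delta$ nearest to $w$ in Euclidean distance, and put $s(w)=\operatorname{sign}(w_l-\pi_l(w^*))$. This projection is 1-Lipschitz, so $\pi_l(W^*)-\pi_l(Z)=O(h)$. If $\min_jZ_j\ge2h$, there is no reflection and $W^*=Z+hV$. Now

$$\mathbb E\int|g|\ \ge\ \mathbb E|\rho(W)|\ \ge\ \mathbb E[s(W)R]\ =\ I+J,$$

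where

$$I=\mathbb E\big|W_l-\pi_l(W^*)\big|,\qquad J=\mathbb E\big[s(W)\,(\pi_l(W^*)-\pi_l(Z))\big].$$

*The term $I$.* Outside $B$, Taylor's formula gives

$$W_l-\pi_l(W^*)=r_l(Z+hV)+h\bar U=r_l(Z)+h\bar U+h\nabla r_l(Z)\cdot V+O(h^\beta).$$

On $B$, the first and last expressions differ by $O(h)$. Jensen's inequality given $(Z,\bar U)$ therefore yields

$$I\ge\mathbb E|r_l(Z)+h\bar U|-Ch^\beta .$$

Let $c=\mathbb E|\bar U|/4>0$. Since $\bar U$ is centered, $\mathbb E|a+h\bar U|-|a|\ge0$ for every $a$. When $|a|\le ch$, this difference is at least $4ch-2|a|\ge ch$. Hence

$$I\ge\mathbb E|r_l(Z)|+c\,h\,m_l(ch)-Ch^\beta .$$

*The term $J$.* Let $D=\{x\in\Delta:\min_jx_j\ge4h\}$. The event $\{Z+hV\in D\}$ contains the complement of $B$ and implies $\min_jZ_j\ge2h$. Restrict to this event and, with $U$ fixed, substitute $x=Z+hV$:

$$J=\mathbb E\int_Ds(x+h\bar U\mathbf 1)\,\big[\pi_l(x)-\pi_l(x-hV)\big]\,p(x-hV)\,dx+O(h^2).$$

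Here $dx$ is volume on $\Delta$. Because $p$ is Lipschitz and $\pi_l$ is $\beta$-Hölder,

$$J=h\int_Dp(x)\,\nabla\pi_l(x)\cdot\mathbb E\big[s(x+h\bar U\mathbf 1)\,V\big]\,dx+O(h^\beta).$$

The inner expectation vanishes, since $\mathbb E[V\mid\bar U]=0$. Thus $J=O(h^\beta)$, which proves the lower bound in Eq. (6).

**Equivalence.** Let $h_n\asymp n^{-1/(\beta+L)}$, so that $(nh_n^L)^{-1}\asymp h_n^\beta\asymp n^{-\beta/(\beta+L)}$. If $m(t)=O(t^{\beta-1})$, both bounds in Eq. (6) are $O(h_n^\beta)$, and Eq. (3) follows.

Conversely, Eq. (3) and the lower bound give $m(ch_n)=O(h_n^{\beta-1})$. For every sufficiently small $t$ there is an $n$ with $t\le ch_n\le Ct$. As $m$ is non-decreasing, $m(t)=O(t^{\beta-1})$. ∎
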